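# Learning the Pareto Front under Arbitrary Noise: What Exploitation Rounds Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pareto front identification in linear bandits when the additive noise is only assumed not to depend on the current action. It may drift, have heavy tails, or be chosen by an adaptive adversary. Pulling zero-regret arms then reveals the noise and raises the value of every exploration sample. We determine by how much.

For noise of range $B$, the least worst-case regret of identification with confidence $1-\delta$ in $T$ expected rounds is of order $\log(1/\delta)/\log^{(m+1)}T$. The logarithm is iterated $m+1$ times, where $m=\lfloor B/D\rfloor\ge1$ and $D$ is a gap of the instance. For unstructured arms we find the exact constant. Already for one objective, the Lai–Robbins rate $\log T$ is replaced by an infinite hierarchy: $\log T/\log\log T$, $\log T/\log\log\log T$, and so on.

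For any convex compact set of noise laws, we also find the exact coefficient of $\log(1/\delta)$ for every weighted sum of regret and sample complexity. It equals that of the worst i.i.d. law in the set, and one algorithm attains it for all sets at once.

## 1 Introduction

A platform that compares several versions of a service records several outcomes per visitor, such as spending and satisfaction. Each outcome combines the effect of the version with the traits of the visitor. The stream of visitors changes with the season and reacts to earlier decisions, so its distribution is rarely known. The experimenter does, however, control the coin that assigns versions.

Kim, Iyengar and Zeevi (2023) posed the problem of Pareto front identification (PFI) in linear bandits with both few samples and little regret. Their guiding idea is that rounds spent on low-regret arms, combined with a few exploration samples, should be informative about all arms.

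With orthogonal contexts and known Gaussian noise, one arm says nothing about another. But their model has a feature that makes the idea work in a different way: the noise does not depend on the arm. Exploitation rounds therefore show which outcomes are usual, and an exploration sample that is unusual against this background is strong evidence.

We keep that assumption on the noise and drop the others. Our contributions are the following.

(i) **An iterated-logarithm law for bounded noise** (Theorems 5.1 and 5.2). Let $\log^2(1/\delta)\le T\le1/\delta$. The optimal worst-case regret of PFI in $T$ expected rounds is
$$\Theta\!\left(\frac{\log(1/\delta)}{\log^{(m+1)}T}\right),\qquad m=\lfloor B/D\rfloor\ge1 .$$
For unstructured arms, $D$ is the smallest Pareto gap and the leading constants match. The algorithm knows neither $B$ nor $D$.

(ii) **Exact constants for every convex compact noise class** (Theorems 3.3 and 5.3). To first order, an adaptive adversary is no worse than the worst i.i.d. law available to it. The algorithm does not know the class.

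(iii) **Optimal regret with an adversarial baseline** (Section 6). For one objective we obtain the hierarchy $\log T/\log^{(m+1)}T$. When Gaussian noise is added to the baseline, we obtain the exact coefficient of $\log T$.

*Table 1: Noise models and guarantees.*

| | Noise | Multi-objective | Criterion | Exact constant |
|---|---|---|---|---|
| Lattimore and Szepesvári (2017) | Gaussian | no | regret | yes |
| Kim, Iyengar and Zeevi (2023) | sub-Gaussian | yes | both | no |
| Kone, Jourdan and Kaufmann (2025) | Gaussian | yes | samples | yes |
| Yang, Tan and Jin (2026) | exponential family | no | regret of identification | yes |
| Kim, Kim and Oh (2025); Kim (2026) | adversarial baseline | no | regret; samples | no |
| Theorem 5.3 | any convex compact class | yes | both | yes |
| Theorems 5.1, 5.2 | bounded, adversarial | yes | both | unstructured arms |

## 2 Related Work

Bandit PFI was studied by Auer et al. (2016), and Kone, Kaufmann and Richert (2025) give gap-dependent bounds in the linear model. Exact Gaussian sample complexities, in the style of Garivier and Kaufmann (2016), are attained by Crepon et al. (2024) and by Kone, Jourdan and Kaufmann (2025). For one objective, the tension between regret and identification is treated by Degenne, Nedelec et al. (2019), Qin and Russo (2024), and Yang et al. (2026). The regret of identification in these works is of order $\log(1/\delta)$.

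Theorem 4.2 of Kim, Iyengar and Zeevi asserts accuracy $\tilde O(t^{-1/2})$ on every arm after $O(\log t)$ exploration rounds. This cannot hold in general. With orthogonal contexts and Gaussian noise, changing the mean of an arm pulled $O(\log t)$ times by $o((\log t)^{-1/2})$ is undetectable. We use none of their results.

Bandits with an adversarial baseline are known as semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). Kim, Kim and Oh (2025) obtain logarithmic regret, and Kim (2026) obtains nearly optimal best-arm identification. Xu and Li (2026) exploit bounded noise in contextual bandits when a tight bound is known. We are not aware of an earlier iterated-logarithm hierarchy in these models.

Several of our tools are borrowed:

- Betting on a randomized label follows Duan et al. (2022) and Grünwald et al. (2024).
- Adaptation to an unknown error law is classical (Stone, 1975).
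- Treating identification as a game follows Degenne, Koolen and Ménard (2019). Our use of it is a form of opportunistic approachability (Bernstein et al., 2014).
- For passive testing between known convex classes, Brandão et al. (2014) show that adaptive adversaries are no stronger than i.i.d. ones.

## 3 Problem Formulation: Pareto Front Identification under Arbitrary Noise

There are $K$ arms with distinct known contexts $x_k\in\mathbb R^d$, and $L$ objectives. The unknown reward vectors $y=(y_k)_{k\in[K]}$ belong to
$$\mathcal V=\{(\Theta^\top x_k+v)_{k\in[K]}:\Theta\in\mathbb R^{d\times L},\ v\in\mathbb R^L\}.$$
The intercept $v$ is included because it can be absorbed into the noise. The model is *unstructured* if $\mathcal V=(\mathbb R^L)^K$.

In round $t$, nature selects a law $\nu_t$ on $\mathbb R^L$ as a function of the past and draws $\eta_t\sim\nu_t$. The learner draws an arm $a_t$ from a distribution $w_t$ and observes
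$$Y_t=y_{a_t}+\eta_t .$$
Given the past, the learner's random choices in round $t$ are independent of $\eta_t$. Nature *plays in* a set $\mathcal N$ of laws if $\nu_t\in\mathcal N$ always. We write $\overline{\mathbb E}_{\mathcal N}$ for the supremum of an expectation over such strategies.

**Definition 3.1 (Correct set).** A set $\mathcal P$ is *correct* for $z\in\mathcal V$ if:

- for every $k\notin\mathcal P$, some $i\in\mathcal P$ has $z_i^\ell>z_k^\ell$ for all $\ell$; and
- for all distinct $i,j\in\mathcal P$, some $\ell$ has $z_i^\ell>z_j^\ell$.

A correct set is the Pareto front, and one exists unless the front is decided by ties. We assume that $y$ has a correct set $\mathcal P_\star\ne[K]$. Let $\mathcal B_{\mathcal P}$ be the set of $z\in\mathcal V$ for which $\mathcal P$ is not correct. It is a finite union of closed polyhedra and is invariant under a common shift of all arms.

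**Definition 3.2 (Success condition).** An algorithm is *$\delta$-correct* if, for every $z\in\mathcal V$ and every strategy of nature, it outputs a set that is not correct with probability at most $\delta$. It must stop almost surely whenever a correct set exists and nature plays in a tight set.

The Pareto gap $\Delta_k=\max_j\min_\ell(y_j^\ell-y_k^\ell)$ vanishes exactly on $\mathcal P_\star$. Let $\Delta_{\min}$ be the smallest positive gap. Let $\tau$ be the stopping time, $N_k$ the number of pulls of arm $k$, and $R=\sum_k\Delta_kN_k$ the regret.

Throughout, $b=\log(1/\delta)$ and $\log^{(j)}$ is the $j$-fold logarithm. Asymptotic notation refers to $\delta\to0$. It may depend on the contexts, $y$ and $\mathcal N$, but not on nature's strategy.

The perturbations that change the answer, and those among them that zero-regret arms cannot see, are
$$\mathcal H=\{y-z:z\in\mathcal B_{\mathcal P_\star}\},\qquad \mathcal H_0=\{h\in\mathcal H:h_i=0\text{ for all }i\in\mathcal P_\star\}.$$
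Put $\operatorname{osc}(h)=\max_{j,k}\|h_j-h_k\|_\infty$ and
$$D=\min_{h\in\mathcal H_0}\operatorname{osc}(h)\in(0,\infty].$$
In the unstructured model $D=\Delta_{\min}$. Indeed, some dominated arm $k$ must move by at least $\Delta_k$ to change the answer, and raising all its coordinates by $\Delta_k$ suffices.

Let $\nu_u$ be the translate of a law $\nu$ by $u$. For $\alpha\in[0,\infty)^K$, with the convention $0\cdot\infty=0$, define
$$J_\nu(\alpha,h)=\min_Q\sum_k\alpha_k\,\mathrm{KL}(\nu_{h_k}\|Q).$$
This is nondecreasing and homogeneous in $\alpha$. For a probability vector $\alpha$, it is the mutual information $I(A;\eta+h_A)$, where $A\sim\alpha$ is independent of $\eta\sim\nu$.

For $\lambda\in[0,1]$, put $c_k=(1-\lambda)\Delta_k+\lambda$ and
$$C_\lambda(\nu)=\inf\Big\{\sum_k\alpha_kc_k:\ J_\nu(\alpha,h)\ge1\text{ for all }h\in\mathcal H\Big\}.$$

**Theorem 3.3 (A lower bound for i.i.d. noise).** Let $\delta<1/2$ and let the noise be i.i.d. with any law $\nu$. Every $\delta$-correct algorithm satisfies
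$$\mathbb E[(1-\lambda)R+\lambda\tau]\ge C_\lambda(\nu)\,\mathrm{kl}(1-\delta,\delta),$$
where $\mathrm{kl}$ is the binary relative entropy. Moreover,
$$C_0(\nu)=G(\nu):=\inf\Big\{\sum_k\alpha_k\Delta_k:\ \sum_k\alpha_k\mathrm{KL}(\nu_{h_k}\|\nu)\ge1\text{ for all }h\in\mathcal H_0\Big\}.$$

Here $\mathrm{kl}(1-\delta,\delta)\sim b$, and $G(\nu)$ is the program of Graves and Lai (1997) for a learner who knows $\nu$. For bounded noise, every nonzero shift has infinite divergence, so $G(\nu)=0$. A finer analysis is needed there.

## 4 Testing Rewards with Low-Regret Actions

**Overview.** Since the noise is arbitrary, all evidence must come from the learner's own randomization. Section 4.1 builds a confidence region from bets on which arm produced an extreme outcome. Section 4.2 analyzes these bets when exploration is rare. Section 4.3 gives the more general bets needed for exact constants.

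### 4.1 Threshold Bets

Consider hypotheses of the form
$$\varsigma(z_k^\ell-z_i^\ell)\ge s,\qquad k\ne i,\quad \ell\in[L],\quad \varsigma\in\{\pm1\},\quad s\in\mathbb Q. \tag{1}$$
The *margin* of (1) is $g=s-\varsigma(y_k^\ell-y_i^\ell)$. The hypothesis is false for $y$ exactly when $g>0$.

For every $x\in\mathbb Q$ and every $\theta=2^p$ with $p\in\mathbb Z$, a bettor starts with wealth $1$. In round $t$ the wealth is multiplied by
$$1+\theta_t\,\mathbb I(a_t=k,\ \varsigma Y_t^\ell\le x+s)-\theta_t\frac{w_{t,k}}{w_{t,i}}\,\mathbb I(a_t=i,\ \varsigma Y_t^\ell\le x), \tag{2}$$
where $\theta_t=\min\{\theta,\,w_{t,i}/(2w_{t,k})\}$. No bet is made if $w_{t,k}w_{t,i}=0$.

Given the past and $\eta_t$, the mean of (2) is
$$1+\theta_tw_{t,k}\big[\mathbb I(\varsigma\eta_t^\ell\le x'+g)-\mathbb I(\varsigma\eta_t^\ell\le x')\big],\qquad x'=x-\varsigma y_i^\ell. \tag{3}$$
So the wealth is a nonnegative supermartingale when the hypothesis is true.

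Give the bettors positive weights that sum to one and depend on $p$ only through a factor $1/(1+p^2)$. A hypothesis is *rejected at level $u$* once weight times wealth reaches $e^u$ for one of its bettors. Let $\mathcal C_n(u)$ be the set of $z\in\mathcal V$ that satisfy no hypothesis rejected in the first $n$ rounds. By Ville's inequality and a union bound, for every strategy of nature,
$$\mathbb P(\exists n:\ y\notin\mathcal C_n(u))\le e^{-u}. \tag{4}$$

**Lemma 4.1 (Frequently played arms).** Let nature play in a tight set, and fix $\gamma>0$. Suppose that in each round the arms of a set $A$ have equal probabilities, at least $1/(2K)$. There are constants $c,C>0$ such that, for $n\ge C(u+1)$, with probability at least $1-Ce^{-cn}$, every $z\in\mathcal C_n(u)$ satisfies
$$\|(y-z)_k-(y-z)_i\|_\infty\le\gamma\quad\text{for all }i,k\in A.$$

### 4.2 The Value of a Rare Exploration Sample

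Let all noise vectors lie in an axis-parallel closed cube $\Omega$ of side $B$. For a hypothesis (1), put
$$\xi_t=\varsigma\eta_t^\ell-\min_{\eta\in\Omega}\varsigma\eta^\ell\in[0,B].$$

**Lemma 4.2 (Ladder lemma).** Let $\rho=e^{-r}$, where $r\to\infty$ and $r\le b/\log^3b$. Fix a hypothesis with margin $g>0$, an integer $m\ge0$, and $v<(m+1)g$. With probability at least $1-(m+1)/b$, the following holds for all $n$. If $w_{t,k}=\rho$ and $w_{t,i}\ge1/(2K)$ for all $t\le n$, and the hypothesis is not yet rejected at level $b+1$, then
$$\rho\,\#\{t\le n:\xi_t\le v\}\le(1+o(1))\frac{b}{\log^{(m)}r}.$$

The mechanism is as follows. When the noise is within $g$ of its lower end, arm $k$ produces an outcome that arm $i$ never does, after adjusting for the hypothesized difference. Each such sample is worth about $r$ nats, so nature can use this band only rarely.

When the noise is in the next band, arm $k$ produces an outcome that arm $i$ produces only rarely. Such a sample is worth about $\log r$ nats, which limits nature's use of the second band. Each further band adds one logarithm.

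### 4.3 General Bets

For a design $w$, a *bet* is a tuple $f=(f_k)$ of functions on $\mathbb R^L$. It earns $f_{a_t}(Y_t)$. It is *fair against* $z$ if
$$\sum_kw_k\exp f_k(z_k+v)\le1\quad\text{for all }v\in\mathbb R^L.$$
Its *gain* under $\nu$ is $\Gamma_\nu(w,f)=\sum_kw_k\int f_k(y_k+\eta)\,d\nu(\eta)$.

Fix a countable set $\mathcal F$ that is uniformly dense among tuples of continuous functions with finite limits at infinity.

**Lemma 4.3 (Finite certificates).** Let $w$ be a positive probability vector, and let $c<\inf_{h\in\mathcal H}J_\nu(w,h)$. There is a finite list of bets in $\mathcal F$, each with gain greater than $c$, such that for every $z\in\mathcal B_{\mathcal P_\star}$ one of them is fair against $z$.

## 5 Algorithm for Pareto Front Identification under Arbitrary Noise

### 5.1 The Algorithm

The algorithm has three stages, and all bets are restarted at each stage. Version I takes a sample budget $T$. Version II takes a weight $\lambda$. If $\delta$ is too large for the choices below to be defined, or if $\rho>1/(2K)$ in Version I, the algorithm starts at Stage 3.

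> **Stage 1 (pilot).** Play uniformly for $\lceil b/\log^2b\rceil$ rounds. Pick $\hat y$ in the confidence region at level $u_0=2b/\log^3b$. Let $\hat{\mathcal P}$ be its correct set and $\hat\Delta_k$ its gaps. If $\hat y$ or $\hat{\mathcal P}$ does not exist, go to Stage 3.
>
> **Stage 2, Version I.** Put $r=\min\{\frac13\log T,\ b/\log^3b\}$ and $\rho=e^{-r}$. All arms outside $\hat{\mathcal P}$ start as active. For at most $\lceil b/\rho\rceil$ rounds:
> 1. Give each active arm probability $\rho$, split the rest evenly over $\hat{\mathcal P}$, and pull an arm.
> 2. Output $\hat{\mathcal P}$ if $\mathcal C_n(b+1)\cap\mathcal B_{\hat{\mathcal P}}=\emptyset$.
> 3. In the unstructured model only, deactivate $k$ once, for some $i\in\hat{\mathcal P}$, all $L$ hypotheses $z_k^\ell\ge z_i^\ell$ have been rejected at level $b+1$.
>
> **Stage 3 (fallback).** Play uniformly until $\mathcal C_n(b+1)\cap\mathcal B_{\mathcal P}=\emptyset$ for some $\mathcal P$, and output that set.

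Version II replaces Stage 2. A *plan* $\pi$ consists of a positive rational design $w^\pi$ and a finite list from $\mathcal F$. Against $z$, it uses the first bet in its list that is fair against $z$, or the zero bet if there is none. Fix an enumeration of all plans.

The first $M$ plans partition $\mathcal B_{\hat{\mathcal P}}$ into finitely many *classes*, on each of which every plan uses a single bet. Let $M=M(b)\to\infty$ so slowly that $M$, the number of classes, and the supremum norms of all bets involved are at most $\log b$. Put $\hat c_k=(1-\lambda)\hat\Delta_k+\lambda+1/M$ and $\hat c(w)=\sum_kw_k\hat c_k$.

> **Stage 2, Version II.** Give each class $j$ a score $Z_j=0$. Run at most $b\log^2b$ steps, in blocks of $n_0=\lceil\sqrt b\rceil$ steps. At the start of a block, set $q_j\propto\exp(-b^{-3/4}Z_j)$ and start a fresh copy of Exp3.P on the $M$ plans, with failure probability $b^{-2}$. In each step:
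> 1. Exp3.P draws a plan $\pi$.
> 2. With probability $1/(M\hat c(w^\pi))$, pull an arm drawn from $w^\pi$ and add to each $Z_j$ the earning of the bet that $\pi$ uses on class $j$. Otherwise do nothing; no round elapses.
> 3. Reward Exp3.P with the $q$-weighted mean of the score increments.
> 4. Output $\hat{\mathcal P}$ if $\min_jZ_j\ge b+1$.

### 5.2 Sample Complexity and Regret Analysis

In the next two theorems, $\mathcal N$ is the set of all laws on an axis-parallel closed cube $\Omega$ of side $B$. We assume $m=\lfloor B/D\rfloor\ge1$ and $b^2\le T\le1/\delta$. In the unstructured model, put
$$\Sigma=\sum_{k\notin\mathcal P_\star:\ \lfloor B/\Delta_k\rfloor=m}\Delta_k .$$

**Theorem 5.1 (An upper bound for bounded noise).** Version I is $\delta$-correct. For small $\delta$ it satisfies $\overline{\mathbb E}_{\mathcal N}\tau\le T$ and
$$\overline{\mathbb E}_{\mathcal N}R\le\Big(3\sum_k\Delta_k+o(1)\Big)\frac{\log(1/\delta)}{\log^{(m+1)}T}.$$
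In the unstructured model, $3\sum_k\Delta_k$ can be replaced by $\Sigma$.

**Theorem 5.2 (A matching lower bound).** Every $\delta$-correct algorithm with $\overline{\mathbb E}_{\mathcal N}\tau\le T$ satisfies
$$\overline{\mathbb E}_{\mathcal N}R\ge(\Delta_{\min}-o(1))\frac{\log(1/\delta)}{\log^{(m+1)}T}.$$
In the unstructured model, $\Delta_{\min}$ can be replaced by $\Sigma$. The bound holds even if nature uses only i.i.d. noise and correctness is required only for bounded i.i.d. noise.

The hierarchy is therefore not caused by the adversary. It is also the worst-case rate over ordinary i.i.d. noise laws of range $B$.

**Theorem 5.3 (Exact cost for every convex compact class).** Fix $\lambda\in[0,1]$. Version II is $\delta$-correct. For every $y$ and every nonempty, convex, weakly compact set $\mathcal N$ of laws on $\mathbb R^L$,
$$\lim_{\delta\to0}\frac{\overline{\mathbb E}_{\mathcal N}[(1-\lambda)R+\lambda\tau]}{\log(1/\delta)}=\sup_{\nu\in\mathcal N}C_\lambda(\nu)<\infty .$$

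By Theorem 3.3, no $\delta$-correct algorithm does better, even one designed for $y$ and $\mathcal N$. No density or moment is assumed.

As an example, let $\mathcal N$ consist of the centered laws that are $\sigma$-sub-Gaussian in every direction. The Donsker–Varadhan inequality gives $\mathrm{KL}(\nu_u\|\nu)\ge\|u\|_2^2/(2\sigma^2)$, with equality for the isotropic Gaussian. The optimal regret coefficient is therefore
$$\inf\Big\{\sum_k\alpha_k\Delta_k:\ \sum_k\alpha_k\|h_k\|_2^2\ge2\sigma^2\text{ for all }h\in\mathcal H_0\Big\}.$$
It is attained without knowing $\sigma$.

## 6 Consequences for Regret Minimization

Let $L=1$, and let $R_T$ be the regret over a known horizon $T$. As in Lai and Robbins (1985), lower bounds concern consistent policies. A policy is *consistent* for a family of noise classes if $\overline{\mathbb E}_{\mathcal N}R_T=O(T^a)$ for every $a>0$, every class $\mathcal N$ in the family, and every $z\in\mathcal V$ with a unique best arm.

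**Corollary 6.1 (Bounded baseline).** Consider policies that are consistent for all bounded intervals. Let the noise lie in an interval of length $B>D$, with $B/D$ not an integer. The optimal worst-case regret is
$$\Theta\big(\log T/\log^{(m+1)}T\big),\qquad m=\lfloor B/D\rfloor .$$
In the unstructured model, if no $B/\Delta_k$ is an integer, it is $(\Sigma+o(1))\log T/\log^{(m+1)}T$. One policy attains these rates for all $y$ and $B$.

For two arms with gap $1$, this gives the following.

| Noise range | Optimal regret, up to a factor $1+o(1)$ |
|---|---|
| $1<B<2$ | $\log T/\log\log T$ |
| $2<B<3$ | $\log T/\log\log\log T$ |
| $3<B<4$ | $\log T/\log\log\log\log T$ |

**Corollary 6.2 (Baseline plus Gaussian noise).** Let $\eta_t$ be an adversarial baseline in $[0,B]$ plus independent $N(0,\sigma^2)$ noise. Among policies consistent for all $B\ge0$ and $\sigma>0$, the optimal worst-case regret is
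$$\Big(\sup_{\mu\text{ on }[0,B]}G\big(\mu*N(0,\sigma^2)\big)+o(1)\Big)\log T .$$
One policy attains it for all $y$, $B$ and $\sigma$.

## A Missing Proofs

### A.1 Proof of Theorem 3.3

**Step 1. The lower bound.** Let $E$ be the event that the output is $\mathcal P_\star$. It has probability at least $1-\delta$ under $(y,\nu)$. It has probability at most $\delta$ under $(y-h,Q)$, for any $h\in\mathcal H$ and any law $Q$. By Lemma B.1,
$$\sum_k\mathbb E[N_k]\,\mathrm{KL}(\nu_{h_k}\|Q)\ge\mathrm{kl}(1-\delta,\delta). \tag{5}$$

For $\lambda>0$ we may assume $\mathbb E\tau<\infty$. Then $\alpha_k=\mathbb E[N_k]/\mathrm{kl}(1-\delta,\delta)$ is feasible for $C_\lambda(\nu)$, which gives the bound.

For $\lambda=0$, take $Q=\nu$ and $h\in\mathcal H_0$. The front arms drop out of (5), and we get $\mathbb ER\ge G(\nu)\,\mathrm{kl}(1-\delta,\delta)$.

**Step 2. $C_0=G$.** Taking $Q=\nu$ in the definition of $J_\nu$ shows $C_0\ge G$.

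Conversely, take $\alpha$ feasible for $G$. At arbitrarily small extra cost, we may assume that $\alpha$ is positive and satisfies the constraints with $1+\gamma$ in place of $1$, for some $\gamma>0$. Let $\alpha^n$ be $\alpha$ with $n$ added on each front arm, which costs nothing. We claim that some $\alpha^n$ is feasible for $C_0$.

Otherwise there are $h^n\in\mathcal H$ and laws $Q^n$ with
$$\sum_k\alpha_k^n\mathrm{KL}(\nu_{h_k^n}\|Q^n)<1.$$
Shift them so that $h_i^n=0$ for a fixed $i\in\mathcal P_\star$. By Pinsker's inequality, $Q^n\to\nu$ in total variation.

Each sequence $h_k^n$ is bounded. If it were not, then along a subsequence $\nu_{h_k^n}$ would give mass at least $1/2$ to sets of vanishing $Q^n$-mass, and the divergence would tend to infinity.

Pass to a limit $h\in\mathcal H$. By lower semicontinuity, $\nu_{h_j}=\nu$ for every front arm $j$, so $h_j=0$ and $h\in\mathcal H_0$. Lower semicontinuity also gives $\sum_k\alpha_k\mathrm{KL}(\nu_{h_k}\|\nu)\le1$, a contradiction. ∎

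### A.2 Proof of Lemma 4.1

Fix $k\ne i$ in $A$ and $\ell\in[L]$. Choose a hypothesis with $\varsigma=1$ and margin $g\in(0,\gamma]$. It suffices to reject these finitely many hypotheses.

By tightness, there are rational thresholds $x_1,\dots,x_q$ such that
$$\eta^\ell\in\bigcup_{j\le q}\,(x_j-y_i^\ell,\ x_j-y_i^\ell+g]$$
with probability at least $1/2$ under every allowed law. Fix a dyadic $\theta\le1/(8Kq)$.

Use (3) and the inequality $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. In each round, the sum of the $q$ log-factors has conditional mean at least
$$\frac{\theta}{4K}-q\theta^2\ge\frac{\theta}{8K}.$$
The increments are bounded. By Azuma's inequality, with probability at least $1-e^{-cn}$, one of the $q$ bettors has log-wealth at least $n\theta/(16Kq)$. For $n\ge C(u+1)$, this rejects the hypothesis. ∎

### A.3 Proof of Lemma 4.2

Write $r_j=\log^{(j)}r$, with $r_0=r$.

**Step 1. Choosing the thresholds.** In terms of $\xi_t$, a bettor wins on $\{a_t=k,\ \xi_t\le v'+g\}$ and loses on $\{a_t=i,\ \xi_t\le v'\}$. As $x$ ranges over $\mathbb Q$, the value $v'$ ranges over a dense set. Since $v<(m+1)g$, we can choose values $v_0,\dots,v_m$ in this set with
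$$v_0<0,\qquad v_j\le v_{j-1}+g,\qquad v_m+g\ge v .$$
Put $S_{-1}=0$ and
$$A_j=\sum_{t\le n}\mathbb I(a_t=k,\ \xi_t\le v_j+g),\qquad S_j=\sum_{t\le n}w_{t,k}\,\mathbb I(\xi_t\le v_j+g).$$
It suffices to bound $S_m$.

**Step 2. Comparing $S_j$ with $A_j$.** Let $\kappa=1/\log b$. Since $a_t$ is conditionally independent of $\xi_t$, the process $\exp\{(1-e^{-\kappa})S_j-\kappa A_j\}$ is a supermartingale in $n$. By Ville's inequality, with probability at least $1-(m+1)/b$,
$$S_j\le(1+o(1))(A_j+\log^2b)\quad\text{for all }n\text{ and all }j\le m. \tag{6}$$
Note that $\log^2b=o(b/r_j)$, because $r_j\le b/\log^3b$.

**Step 3. Using non-rejection.** Take a dyadic $\theta\in[1,1/(4K\rho)]$, so that $\theta_t=\theta$. The bettor at threshold $v_j$ gains at least $\log\theta$ in log-wealth on each of $A_j$ wins.

Each loss costs at most $2\theta\rho/w_{t,i}\le4K\theta\rho$. A loss requires $\xi_t\le v_j$, so there are at most $S_{j-1}/\rho$ losses. The logarithm of the inverse weight of this bettor is $O(\log r)=o(b)$. Hence non-rejection implies
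$$A_j\log\theta\le(1+o(1))\,b+4K\theta S_{j-1}. \tag{7}$$

**Step 4. Induction.** For $j=0$, take the largest allowed $\theta$. Then $\log\theta\sim r_0$, and (6) and (7) give $S_0\le(1+o(1))b/r_0$.

Suppose $S_{j-1}\le(1+o(1))b/r_{j-1}$. Take $\theta$ within a factor of two of $r_{j-1}/r_j$, which is allowed for large $r$. Then $\theta S_{j-1}=o(b)$ and $\log\theta\sim r_j$. So (6) and (7) give $S_j\le(1+o(1))b/r_j$. ∎

### A.4 Proof of Lemma 4.3

Enumerate the bets in $\mathcal F$ with gain greater than $c$. If the lemma fails, there are $z^n\in\mathcal B_{\mathcal P_\star}$ against which none of the first $n$ is fair. Put $h^n=y-z^n$.

**Step 1. Clusters.** Pass to a subsequence along which each difference $h_j^n-h_k^n$ either converges or tends to infinity in norm. Convergence of the difference partitions the arms into clusters. Let $\bar k$ be a fixed representative of the cluster of $k$, and put $u_k=\lim_n(h_k^n-h_{\bar k}^n)$.

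A linear image of a finite union of closed polyhedra is closed. Hence some $h\in\mathcal H$ satisfies $h_k-h_{\bar k}=u_k$ for all $k$.

Let $A\sim w$ and $\eta\sim\nu$ be independent, and put $X=\eta+u_A$. Let $p_k(x)=\mathbb P(A=k\mid\bar A=\bar k,\ X=x)$, chosen to sum to one over each cluster. Since $\eta+h_A=X+h_{\bar A}$, data processing gives
$$\mathbb E\log\frac{p_A(X)}{w_A}=I(A;\bar A,X)\ge J_\nu(w,h)>c .$$

**Step 2. A continuous bet.** For small $\gamma>0$, we therefore have
$$\mathbb E\log\big\{\gamma+(1-2\gamma)p_A(X)/w_A\big\}>c.$$
Approximate each $p_k$, in $L^1$ of the law of $X$, by a nonnegative continuous function of compact support. Divide each approximation by the maximum of $1$ and the sum over its cluster.

The resulting functions $\phi_k$ sum to at most one over each cluster and still approximate the $p_k$. The logarithm above is Lipschitz in $p_A$. So for a good enough approximation, the bet
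$$f_k(Y)=\log\big\{\gamma+(1-2\gamma)\,\phi_k(Y-y_k+u_k)/w_k\big\}$$
has gain greater than $c$.

**Step 3. Fairness.** We have
$$\sum_kw_ke^{f_k(z_k^n+v)}=\gamma+(1-2\gamma)\sum_k\phi_k(v-h_k^n+u_k),$$
and $h_k^n-u_k=h_{\bar k}^n+o(1)$. For large $n$, terms from different clusters have disjoint supports in $v$. By uniform continuity, the right side is at most $1-\gamma+o(1)$, uniformly in $v$.

A member of $\mathcal F$ close enough to $f$ thus has gain greater than $c$ and is fair against all late $z^n$. This is a contradiction. ∎

### A.5 Correctness, and Stages 1 and 3

A wrong output in Stage 3, or in Stage 2 of Version I, requires the true reward vector to leave the confidence region. By (4), each has probability at most $e^{-b-1}$.

In Version II, if $\hat{\mathcal P}$ is wrong, the true vector belongs to some class $j$. By fairness, $e^{Z_j}$ is a nonnegative supermartingale, so the same bound holds. In both versions the total error is at most $2\delta/e<\delta$.

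Now let nature play in a tight set. If $\operatorname{osc}(y-z)$ is small enough, then $\mathcal P_\star$ is correct for $z$. Lemma 4.1 and (4) give two facts.

- **(F1)** Given any history, Stage 3 has expected length $O(b+1)$.
- **(F2)** Fix a small $\gamma>0$. For small $\delta$, with probability at least $1-2e^{-u_0}$ the pilot is *good*: $\hat{\mathcal P}=\mathcal P_\star$ and $\max_k|\hat\Delta_k-\Delta_k|\le\gamma$.

By (F1), both versions stop almost surely, so they are $\delta$-correct.

Stage 2 lasts $O(be^{u_0/2})$ rounds in either version, so a bad pilot contributes $o(1)$ to all expectations. We show below that, after a good pilot, Stage 2 produces an output with probability $1-O(1/b)$. Stages 1 and 3 therefore contribute $O(b/\log^2b)$ expected rounds in total.

### A.6 Proof of Theorem 5.1

Stage 2 lasts at most $bT^{1/3}+1\le T^{5/6}+1$ rounds. With (F1), this gives $\overline{\mathbb E}_{\mathcal N}\tau\le T$ for small $\delta$.

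Put $r_j=\log^{(j)}r$. Since $\log T\le b$, we have $\log r\sim\log\log T$, and hence $r_m\sim\log^{(m+1)}T$. Also $r_m\le\log b$, so $b/\log^2b=o(b/r_m)$. It remains to analyze Stage 2 after a good pilot.

Put $n_1=\lceil3b/(\rho r_m)\rceil$. For small $\delta$, this is below the cap on Stage 2, and $n_1/b\to\infty$. In the analysis, we let the stage run for $n_1$ rounds even if it stops earlier.

**Step 1. Two kinds of alternatives.** There is $\gamma>0$ such that every $h\in\mathcal H$ satisfies one of the following:

- (a) $\|h_i-h_j\|_\infty>\gamma$ for some $i,j\in\mathcal P_\star$;
- (b) $\operatorname{osc}(h)\ge B/(m+1)+4\gamma$.

Otherwise, let $\gamma\to0$ and normalize the counterexamples to vanish on one front arm. A limit point lies in $\mathcal H_0$ and has oscillation at most $B/(m+1)<D$, which is impossible.

By Lemma 4.1, with probability $1-O(1/b)$, no $z\in\mathcal C_{n_1}(b+1)$ has $y-z$ of kind (a).

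**Step 2. The structured case.** Here no arm is deactivated. Fix $i\in\mathcal P_\star$ and put $j_{\max}=\lceil B/\gamma\rceil+1$. For every $k\notin\mathcal P_\star$, every $\ell$ and $\varsigma$, and every $1\le j\le j_{\max}$, fix a hypothesis (1) with margin in $((j-1)\gamma,j\gamma]$. Apply Lemma 4.2 to it with $v=(m+1)(j-1)\gamma$. All these conclusions hold together with probability $1-O(1/b)$.

On these events, suppose that $z=y-h$ with $h\in\mathcal H$ remains in $\mathcal C_{n_1}(b+1)$. Then (a) fails and (b) holds. So there are $\ell,k,k'$ with
$$a:=h_i^\ell-h_k^\ell\ge0,\qquad a':=h_{k'}^\ell-h_i^\ell\ge0,\qquad a+a'\ge\frac B{m+1}+4\gamma .$$
Let $\xi_t=\eta_t^\ell-\min_\Omega\eta^\ell$. We claim that
$$\#\{t\le n_1:\xi_t\le(m+1)(a-2\gamma)\}\le(1+o(1))\frac b{\rho r_m}. \tag{8}$$

If $a\le\gamma$, the set is empty. Otherwise $k\notin\mathcal P_\star$, because (a) fails. Take $\varsigma=1$ and $j=\min\{\lfloor a/\gamma\rfloor,j_{\max}\}$. The corresponding hypothesis has margin at most $a$, so $z$ satisfies it and it has not been rejected. Its value of $v$ is at least $\min\{(m+1)(a-2\gamma),B\}$, so Lemma 4.2 gives (8).

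With $\varsigma=-1$ and arm $k'$, the same bound holds for the number of rounds with $B-\xi_t\le(m+1)(a'-2\gamma)$.

Since $(m+1)(a+a'-4\gamma)\ge B$, every round is counted in one of the two bounds. Hence $n_1\le(2+o(1))b/(\rho r_m)$, a contradiction.

So the stage stops by round $n_1$ with probability $1-O(1/b)$. The expected number of pulls of each dominated arm is $\rho$ times the expected length of the stage, which is at most $3b/r_m+O(1)$.

**Step 3. The unstructured case.** For $k\notin\mathcal P_\star$, put $m_k=\lfloor B/\Delta_k\rfloor\le m$. Choose $i\in\mathcal P_\star$ with $y_i^\ell-y_k^\ell\ge\Delta_k$ for all $\ell$.

Each hypothesis $z_k^\ell\ge z_i^\ell$ has margin at least $\Delta_k$. So Lemma 4.2 applies with $m_k$ and $v=B$, and it counts every round. With probability $1-O(1/b)$, arm $k$ is therefore deactivated within $(1+o(1))b/(\rho r_{m_k})$ rounds. Its expected number of pulls is at most $(1+o(1))b/r_{m_k}$, which is $o(b/r_m)$ when $m_k<m$.

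With probability $1-O(1/b)$, all dominated arms are deactivated by round $n_1$, and Lemma 4.1 with a small $\gamma$ settles all comparisons within the front. Then $\mathcal P_\star$ is correct for every remaining $z$, and the stage stops. Summing over the arms gives the constant $\Sigma$. ∎

### A.7 Proof of Theorem 5.2

**Step 1. A noise law with a tower of rare values.** Let $H\subset\mathbb R^L$ contain $0$, have at most $K$ points, and have $\ell_\infty$-diameter at most $B/m$. Put $H^{(0)}=\{0\}$ and $H^{(j+1)}=H^{(j)}+H$. These sets increase with $j$. Let $U_j$ be the uniform law on $H^{(j)}$.

Define
$$p_{m+1}=\frac1T,\qquad p_j=\frac1{\log(1/p_{j+1})}\quad(1\le j\le m),\qquad p_0=1-\sum_{j=1}^mp_j .$$
Then $\log(1/p_1)=\log^{(m+1)}T$, and $p_0>0$ for large $T$. Set
$$\nu=\sum_{j=0}^mp_jU_j,\qquad Q=(1-p_{m+1})\nu+p_{m+1}U_{m+1}.$$
The support of $\nu$ has diameter at most $B$. A common translation of $\nu$ and $Q$ puts $\nu$ on $\Omega$ and changes none of the divergences below.

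**Step 2. Divergences.** Since $Q\ge(1-1/T)\nu$, we have $\mathrm{KL}(\nu\|Q)\le2/T$.

For $u\in H$ and $x\in H^{(j)}$ with $j\le m$, we have $Q(\{x+u\})\ge p_{j+1}/(2K^{m+1})$. Bounding relative entropy by cross-entropy gives
$$\mathrm{KL}(\nu_u\|Q)\le\sum_{j=0}^mp_j\log\frac{2K^{m+1}}{p_{j+1}}\le\log^{(m+1)}T+m+\log(2K^{m+1}).$$

Let $h\in\mathcal H_0$ have all its entries in $H$. Since $\mathbb E\tau\le T$, the arms with $h_k=0$ contribute at most $2$ to (5). Hence, under i.i.d. noise $\nu$,
$$\sum_{k:\,h_k\ne0}\mathbb E[N_k]\ge(1-o(1))\frac b{\log^{(m+1)}T}. \tag{9}$$

**Step 3. Choosing $H$.** In general, take $h\in\mathcal H_0$ with $\operatorname{osc}(h)=D$, and let $H=\{h_k:k\in[K]\}$. Every arm in (9) has gap at least $\Delta_{\min}$, which proves the first claim.

In the unstructured model, take
$$H=\{0\}\cup\{-\Delta_k\mathbf 1:\ k\notin\mathcal P_\star,\ \lfloor B/\Delta_k\rfloor=m\}.$$
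For each such $k$, apply (9) to the $h$ whose only nonzero entry is $h_k=-\Delta_k\mathbf 1$. The law $\nu$ is the same for all of them, so the bounds add up to the constant $\Sigma$. ∎

### A.8 Proof of Theorem 5.3

Theorem 3.3 gives the lower bound. Applied to Stage 3 alone, together with (F1), it also shows that $\sup_{\mathcal N}C_\lambda<\infty$. Fix $C'>\sup_{\mathcal N}C_\lambda$, and write $c(w)=\sum_kw_kc_k$.

**Step 1. Finitely many plans suffice.** For $\nu\in\mathcal N$, choose a positive rational $\alpha$ with $\sum_k\alpha_kc_k<C'$ and $\inf_{\mathcal H}J_\nu(\alpha,h)>1$. Put $w=\alpha/\|\alpha\|_1$.

Lemma 4.3 gives a plan that has a fair bet against every $z\in\mathcal B_{\mathcal P_\star}$. All its bets have gain greater than $1/\|\alpha\|_1$, which exceeds $c(w)/C'$. The bets are bounded and continuous, so the same holds on a weak neighborhood of $\nu$.

By compactness, there are finitely many plans and a number $\gamma_0>0$ with the following property. For every $\nu\in\mathcal N$, one of these plans $\pi$ has gain at least $(c(w^\pi)+\gamma_0)/C'$ against every $z\in\mathcal B_{\mathcal P_\star}$. For small $\delta$, these plans are among the first $M$.

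Fix $\epsilon>0$. Taking $\gamma$ small in (F2), a good pilot ensures, for small $\delta$ and all $k$,
$$c_k/(1+\epsilon)\le\hat c_k\le c_k+\gamma_0.$$
So for every $\nu\in\mathcal N$, some plan raises every score by at least $1/(MC')$ per step in expectation.

**Step 2. Progress in one block.** For the analysis, draw in each step one noise vector from nature's current law, and an independent coin and arm for each plan. The noise vector is discarded if no round is played. This assigns a reward in $[-\log b,\log b]$ to every plan, conditionally independently of the choice made by Exp3.P.

The conditional mean reward of a plan is linear in the noise law, and $q$ is fixed within a block. The average of nature's laws over the block lies in $\mathcal N$, by convexity. By Step 1, the conditional means of some plan sum to at least $n_0/(MC')$ over the block.

Apply Azuma's inequality to each of the $M$ plans, and then Lemma B.2. With probability $1-O(b^{-2})$, the score increments $X_j$ over the block satisfy
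$$\sum_jq_jX_j\ge\frac{n_0}{MC'}-O(b^{1/4}\log^2b). \tag{10}$$
So (10) holds in all completed blocks with probability $1-O(1/b)$.

**Step 3. All scores grow.** Let $\beta=b^{-3/4}$ and
$$\Psi=-\beta^{-1}\log\sum_je^{-\beta Z_j}\le\min_jZ_j .$$
Initially $\Psi\ge-o(b)$. For small $\delta$, we have $|\beta X_j|\le\beta n_0\log b\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, each block raises $\Psi$ by at least
$$\sum_jq_jX_j-\beta n_0^2\log^2b\ge(1-o(1))\frac{n_0}{MC'} .$$

With probability $1-O(1/b)$, the stage therefore stops within $(1+o(1))MC'b$ steps, which is below its cap. Each step has conditional expected cost at most $(1+\epsilon)/M$. The expected cost of the stage is thus at most $(1+\epsilon)(C'+o(1))b$.

Add the contributions from Section A.5. Then let $\epsilon\downarrow0$ and $C'\downarrow\sup_{\mathcal N}C_\lambda$. ∎

### A.9 Proofs of Corollaries 6.1 and 6.2

**Step 1. Upper bounds.** Run the algorithm with $\delta=1/T$, and then commit to its output. A wrong output adds $O(1)$ expected regret. For Corollary 6.1, use Version I with budget $T$. For Corollary 6.2, use Version II with $\lambda=0$; the laws $\mu*N(0,\sigma^2)$ form a convex, weakly compact set. These bounds also show consistency, after enlarging the interval in the first case so that $m\ge1$.

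**Step 2. A substitute for (5).** Let $i$ be the best arm. Call $h\in\mathcal H_0$ *strict* if $y-h$ has a unique best arm, which is then different from $i$. Strict elements are dense in $\mathcal H_0$. To see this, multiply $h$ by $1+\gamma$ and perturb it slightly, using that the contexts are distinct.

Fix a strict $h$, and let $E$ be the event that arm $i$ is pulled more than $T/2$ times. By consistency, $E$ has probability $1-o(1)$ under $y$, and at most $T^{-1+o(1)}$ under $y-h$. Both bounds are uniform over any fixed noise class in the family. Lemma B.1 then gives (5) with right side $(1-o(1))\log T$.

**Step 3. Lower bounds.** For Corollary 6.1, repeat Section A.7 with strict perturbations. The non-integrality assumption keeps the diameter of $H$ below $B/m$. The laws $\nu$ and $Q$ are supported on intervals that do not depend on $T$, so Step 2 applies.

For Corollary 6.2, let the noise be i.i.d. with law $\nu=\mu*N(0,\sigma^2)$, and take $Q=\nu$. Every finite limit point of $(\mathbb EN_k/\log T)_{k\ne i}$ satisfies the constraints of $G(\nu)$ for all strict $h$.

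The derivative of the log-density of $\nu$ grows at most linearly, so $u\mapsto\mathrm{KL}(\nu_u\|\nu)$ is finite and continuous. The constraints therefore extend to all of $\mathcal H_0$. Hence $\liminf\mathbb ER_T/\log T\ge G(\nu)$ for every $\mu$. ∎

## B Technical Lemmas

We use Ville's and Azuma's inequalities, the joint lower semicontinuity of relative entropy under weak convergence, and the following two results.

**Lemma B.1 (Change of measure; Kaufmann et al., 2016, Lemma 1).** Let $\mathbb P$ correspond to rewards $y$ with i.i.d. noise $\nu$, and $\mathbb P'$ to rewards $y-h$ with i.i.d. noise $Q$. For every event $E\subseteq\{\tau<\infty\}$ determined at time $\tau$,
$$\sum_k\mathbb E[N_k]\,\mathrm{KL}(\nu_{h_k}\|Q)\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E)).$$

For bounded $\tau$, this is the chain rule followed by data processing. The general case follows by applying it to $\min\{\tau,n\}$ and $E\cap\{\tau\le n\}$, and letting $n\to\infty$.

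**Lemma B.2 (Exp3.P; Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2).** Consider $M$ actions and $n$ steps, with rewards in $[0,1]$ chosen by an adaptive adversary. With probability at least $1-p$, suitably tuned Exp3.P earns at least the total reward of the best fixed action minus $6\sqrt{nM\log(M/p)}$.

## C Limitation

- The results are asymptotic, and iterated logarithms grow very slowly. Version II enumerates plans; it establishes what is attainable and is not a practical method.
- If the noise law depends on the current arm, correctness can fail.
- The hard law in Theorem 5.2 depends on $T$. The hierarchy describes the worst case over noise of range $B$, not each fixed law.
- We treat exact identification without ties. We do not determine the rate when $B<D$, or the leading constant for bounded noise in general linear models.
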